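# A Whitney Theorem for Line Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Message passing on the line graph is known to be strictly less expressive than message passing on the original graph. We determine exactly what is lost. For connected graphs without node colours, we prove that the Weisfeiler-Leman test (`wl`) distinguishes two graphs if and only if their degree sequences differ or the Line Weisfeiler-Leman Test (`lwl`) distinguishes them. Equivalently, two connected graphs are fractionally isomorphic if and only if they have the same degree sequence and their line graphs are fractionally isomorphic. We also show that `lwl` can lose information about a connected graph only when its stable colours are all adjacent to each other, apart from a matching. Connectedness cannot be dropped, and no fixed number of degree moments can replace the degree sequence. Finally, on arbitrary node-coloured graphs, adding degrees to the input features makes `lwl` compute the same edge partition as `wl` followed by an edge decoder.

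## 1 Introduction

A line graph turns edges into nodes, so that edge-level tasks such as link prediction can be handled by node-level models [1, 2]. Whitney's theorem [3] suggests that the transformation is harmless: apart from the pair $K_3$, $K_{1,3}$, a connected graph is determined by its line graph.

A message passing neural network (MPNN), however, sees its input only up to `wl`-equivalence, and for this equivalence Whitney's theorem fails. De Schouwer [4] showed that MPNNs on line graphs (LG-MPNNs) have the power of `lwl`, and that `lwl` is strictly weaker than `wl`. The separating example there is Whitney's exceptional pair. Yang [5] showed that the gap persists outside that pair, even for connected graphs of equal order. These results establish that a gap exists, but they do not describe it.

Our objective is to describe it exactly. The main result (Theorem 3) states that, for connected uncoloured graphs,

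$$G\equiv_{\mathtt{wl}}H\iff G\equiv_{\mathtt{lwl}}H\ \text{ and }\ G,H\text{ have the same degree sequence.}$$

Thus every pair that `lwl` misses and `wl` separates is already separated in the first round of `wl`. The degree sequence enters only as a global histogram and plays no part in the refinement. The proof rests on a structure theorem for the graphs on which `lwl` can fail (Theorem 2).

## 2 Related Work

**Expressiveness.** The distinguishing power of MPNNs is that of `wl` [6, 7], and `wl`-equivalence coincides with fractional isomorphism [8]. On the original graph, access to degrees saves an MPNN at most one round [9]. On the line graph we show that it accounts for the whole gap to `wl`.

**Line Graphs and the WL Hierarchy.** The closest works are [4] and [5]. Both prove that `wl`-equivalence implies `lwl`-equivalence and refute the converse. This implication is the easy direction of Theorem 3, and we take it from them. In higher dimensions, line graphs can add power [10]. Yang [5] proves that, outside Whitney's exception, equivalence of line graphs under 3-WL (folklore dimension two) passes back to connected roots. That proof uses the matrix algebra of pair colourings, which `wl` does not provide. Kunisky and Sawczuk [11] determine, for every dimension, the level of equivalence of the roots that forces equivalence of the line graphs. We are not aware of an earlier converse in dimension one.

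**Equitable Partitions of Line Graphs.** Khoroshilova [12] describes the equitable partitions of line graphs with two classes. We need to handle any number of classes. Our node types are the one-dimensional version of the star profiles of [5], and our Gram matrix is a quotient form of the classical identity $B^\top B=2I+A_{L(G)}$ for the incidence matrix $B$.

## 3 Background

**Graphs.** Graphs are finite, simple, undirected and non-empty. They are *uncoloured* unless a node colouring $\kappa$ is mentioned. The line graph $L(G)$ has the edges of $G$ as nodes, two being adjacent when they share an endpoint. In the coloured case, $uv$ receives the colour $\{\kappa(u),\kappa(v)\}$. The *degree sequence* is the multiset of degrees. We write $\mathbf 1_c$ for a standard basis vector and $|z|$ for the sum of the entries of $z$.

**The Three Tests.** In each round, `wl` recolours a node injectively by its current colour and the multiset of its neighbours' colours. Following [4], `lwl` is `wl` run on $L(G)$, and $\texttt{wl-ed}^{(t)}$ colours an edge by the unordered pair of the $\mathtt{wl}^{(t)}$ colours of its endpoints. Two graphs are *equivalent* for a test if their colour multisets agree in every round. We write $k\preceq l$ when the colouring $k$ refines $l$. We use the following results ([4, Lemmas 6 and 8]; see also [5, Proposition 2]):

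$$\texttt{wl-ed}^{(t)}(G)\preceq\mathtt{lwl}^{(t)}(G),\qquad\qquad G\equiv_{\mathtt{wl}}H\ \Rightarrow\ G\equiv_{\mathtt{lwl}}H.\tag{1}$$

**Equitable Partitions.** A partition of the nodes is *equitable* if any two nodes in the same class have equally many neighbours in each class. The stable colouring of `wl` is the coarsest equitable partition. Hence $G\equiv_{\mathtt{wl}}H$ whenever $G\sqcup H$ has an equitable partition in which every class has as many nodes in $G$ as in $H$.

## 4 Theory

We first express the stable `lwl` colouring in terms of the nodes of the original graph. We then state where `lwl` loses information and what it loses. Last, we show that the hypotheses are needed and treat node colours.

### 4.1 From edge colours to node types

Let $C$ be the set of stable `lwl` colours of a graph $X$. The *colour graph* of $X$ has node set $C$, with two distinct colours adjacent if they occur on two edges that share an endpoint. The *type* of a node $u$ is the vector $z_u\in\mathbb N^C$ counting the edges of each colour at $u$, so $|z_u|=\deg u$. A vector *contains* $c$ if its $c$-coordinate is positive.

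**Lemma 1.** *The following hold for every graph $X$.*

*(a) For each $c\in C$ there is a vector $R_c$ with $z_u+z_v=R_c$ for all edges $uv$ of colour $c$.*

*(b) The partition of $V(X)$ by type is equitable.*

*(c) Let $Y$ be a union of components of $X$, and let $\nu(z)=\nu_Y(z)$ count its nodes of type $z$. If the type $z$ contains $c$, then $R_c-z$ is a type containing $c$, and*

$$\nu(z)\,z(c)=\nu(R_c-z)\,(R_c-z)(c).\tag{2}$$

*(d) For $c\ne d$, the vector $R_c-R_d$ is not a multiple of $\mathbf 1_c-\mathbf 1_d$. In particular it is non-zero.*

*Proof.* The vector $z_u+z_v-2\cdot\mathbf 1_c$ counts the neighbours of $uv$ in $L(X)$ by colour, which gives (a). So a node of type $z$ has, for each $c$, exactly $z(c)$ edges of colour $c$, and they all lead to nodes of type $R_c-z$. This gives (b), and double counting these edges gives (c). If (d) failed, merging $c$ and $d$ would give a coarser equitable partition of $L(X)$. □

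We call a real function $\nu$ on the non-zero types of $X$ *balanced* if it satisfies (2).

### 4.2 The exact gap between `lwl` and `wl`

Theorems 2 and 3 are proven in the Appendices.

**Theorem 2.** *Let $G$ be connected with maximum degree $\Delta$. Suppose some graph $H$ without isolated nodes satisfies $G\equiv_{\mathtt{lwl}}H$ and $G\not\equiv_{\mathtt{wl}}H$. Then the colour graph of $G$ is a complete graph minus a (possibly empty) matching. Moreover, $G$ has at most $\min_{uv\in E(G)}(\deg u+\deg v)$ stable `lwl` colours and at most $\binom{3\Delta}{\Delta}$ stable `wl` colours.*

The colour graph of $K_3$ is a single node. In the example of [5] it is a triangle minus an edge.

**Theorem 3 (main theorem).** *Let $G$ be connected and let $H$ be any graph. Then $G\equiv_{\mathtt{wl}}H$ if and only if $G\equiv_{\mathtt{lwl}}H$ and the two graphs have the same degree sequence.*

The proof also bounds how many `wl` classes are merged (see Appendix B).

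**Corollary 4.** *Among connected graphs of maximum degree at most $\Delta$, where $\Delta\ge2$, every `lwl` class contains at most $\Delta$ `wl` classes. Some `lwl` class contains at least $\lfloor\Delta/2\rfloor$.*

**Corollary 5.** *On any finite set of connected graphs, some LG-MPNN whose output is supplemented with the degree sequence distinguishes exactly the pairs that `wl` distinguishes.*

*Proof.* By [4, Theorems 2 and 3], some LG-MPNN distinguishes exactly the pairs in the set that `lwl` distinguishes. Now apply Theorem 3. □

### 4.3 Sharpness

**Proposition 6.**

*(a) Theorem 3 fails if both graphs may be disconnected.*

*(b) For every odd $r\ge3$ there are connected graphs $G\equiv_{\mathtt{lwl}}H$ with $G\not\equiv_{\mathtt{wl}}H$ that agree on $\sum_u(\deg u)^i$ for all $0\le i<r$.*

*(c) Theorem 3 fails for node-coloured trees, even if degree sequences are compared colour by colour.*

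*Proof.* (a) Take $G=24K_{1,3}\sqcup12K_{2,3}\sqcup9K_{2,4}$ and $H=18K_{2,2}\sqcup18K_{1,4}\sqcup8K_{3,3}$. Each line graph consists of a 2-regular, a 3-regular and a 4-regular graph, on 72 nodes each. Both $G$ and $H$ have $72,72,48,18$ nodes of degrees $1,2,3,4$. Only $G$ has a leaf adjacent to a node of degree 3.

(b) Take classes $V_0,\dots,V_r$ with $|V_k|=M\binom rk$. Give each node of $V_k$ exactly $2k$ red edges to $V_{r+1-k}$ and $r-k$ blue edges to $V_{r-1-k}$. The edge counts from the two sides agree, so for large even $M$ this can be done with simple biregular graphs, or with regular graphs inside a class. Edges preserve the parity of $k$. Let $G$ consist of the even classes and $H$ of the odd classes.

Every component meets all classes of its parity and contains a cycle. If $G$ or $H$ is disconnected, choose an edge $uv$ on a cycle. In another component choose an edge $xy$ of the same colour, with $x$ in the class of $u$. Replacing these two edges by $uy$ and $xv$ merges the two components. So we may assume that $G$ and $H$ are connected.

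The red and blue degrees of the two endpoints sum to $(2r+2,\,r-1)$ on every red edge and to $(2r-2,\,r+1)$ on every blue edge. The red/blue partition of $L(G\sqcup H)$ is therefore equitable. We have $\sum_k(-1)^k\binom rkP(k)=0$ for every polynomial $P$ of degree below $r$. Hence $G$ and $H$ have equally many edges of each colour, and they agree on the stated moments. The nodes of $V_k$ have degree $r+k$, so the degree sequences differ.

(c) Take a path $x_1x_2x_3x_4$, and attach one leaf to $x_1$, one to $x_3$ and two to $x_4$. Both sides of the bipartition have degrees $1,1,2,3$. The two proper black/white colourings give the same coloured line graph. They are distinguished by `wl`, because $x_4$ is the only node adjacent to two leaves. □

### 4.4 Node colours and disconnected graphs

Obstructions (a) and (c) disappear when degrees are supplied locally. For a graph $G$ with node colouring $\kappa$, let $G^+$ be the same graph with colouring $(\kappa(u),\deg u)$.

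**Theorem 7.** *For every node-coloured graph $G$ and every $t\ge0$,*

$$\mathtt{lwl}^{(2t)}(G^+)\preceq\texttt{wl-ed}^{(t)}(G^+)\preceq\mathtt{lwl}^{(t)}(G^+).$$

*Hence `lwl` on $G^+$ and `wl-ed` on $G$ have the same stable partition.*

*Proof.* The second refinement is (1). We prove the first by induction, the case $t=0$ being immediate. Call $\mathtt{wl}^{(t)}(G^+)$ the old colouring and $\mathtt{wl}^{(t+1)}(G^+)$ the new one. Let the endpoints of $uv$ have old colours $A$ and $B$.

Suppose $A\ne B$. After round $2t+1$, the edge $uv$ knows the multiset of old colour pairs on its adjacent edges. A pair $\{A,Z\}$ with $Z\ne B$ must belong to an edge at $u$. This gives the number of neighbours of $u$ of each old colour other than $B$. The degree of $u$, which is recorded in $A$, gives the remaining number. So the new colour of $u$ is determined, and likewise that of $v$.

Suppose $A=B$. By the first case, after round $2t+2$ the edge $uv$ knows the multiset of new colours of the $A$-endpoints of its adjacent edges with pairs $\{A,Z\}$, $Z\neq A$. Each such endpoint is $u$ or $v$. A new colour that records $k>0$ neighbours outside $A$ occurs in this multiset $k$ times for each of $u,v$ that has it. Any endpoint not accounted for has only neighbours of old colour $A$, so its new colour is determined by $A$. This completes the induction.

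Finally, `wl` has the same stable partition on $G$ and $G^+$, because its first round computes degrees. □

## 5 Outlook and Conclusion

On connected uncoloured graphs, the degree sequence is exactly what must be added to `lwl` to recover `wl`. Nothing needs to be added once some stable edge colour is non-adjacent to two others, provided isolated nodes are excluded. On arbitrary node-coloured graphs, degree features close the gap edge by edge.

Two quantitative questions remain. Theorem 3 concerns stable colourings, and it would be useful to know how many rounds of `lwl` are needed to match $t$ rounds of `wl` in that setting. We also do not know the optimal constants in Corollary 4 and Theorem 7.

## A Proof of Theorem 2

We abstract Lemma 1 into a finite set of vectors closed under certain point reflections. Lemmas 8–11 analyse three colours at a time, and Lemma 12 assembles the result.

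**Systems.** A *system* consists of a finite set $C$ of colours, a finite set $T\subset\mathbb R_{\ge0}^C\setminus\{0\}$ of *types*, and a matrix $D\in\mathbb R^{C\times C}$ with rows $D_c$, such that:

- **(S1)** if $m\in T$ contains $c$, then $r_cm:=D_c-m$ lies in $T$ and contains $c$;
- **(S2)** every colour is contained in some type, and $D=\sum_{m\in T}\mu(m)\,mm^\top$ for some positive weights $\mu$;
- **(S3)** the rows of $D$ are distinct.

We apply $r_c$ only to types containing $c$. The *orbits* are the classes of $T$ under these maps. Distinct colours $c,d$ are *adjacent* if $D_{cd}>0$, that is, if some type contains both. A set of colours, or the system, is *connected* if it is connected under this relation. We use four elementary facts.

- **(F1)** $D$ is symmetric. If $m$ contains $c$, then $m\le D_c$ coordinatewise and $m(c)<D_{cc}$.
- **(F2)** If $\xi^\top D\xi=0$, then $m\cdot\xi=0$ for all types, so $D\xi=0$. Taking $\xi=\mathbf 1_c-\mathbf 1_d$ shows that, for $c\ne d$, the vector $D_c-D_d$ cannot vanish in both coordinates $c$ and $d$. Consequently, restricting $D$ and the types to a subset of the colours, and discarding the zero vector, gives a system.
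- **(F3)** In a connected system, every orbit has, for every adjacent pair $c,d$, a type containing both. Indeed, if $m$ contains $c$, then $m$ or $r_cm$ contains both, and this propagates to all colours.
- **(F4)** We have $r_dr_cm=m+D_d-D_c$. Since $T$ is finite, no non-zero translation can be repeated indefinitely within $T$.

A system is *$w$-symmetric* if $m\mapsto w-m$ preserves $T$ or preserves $T\cup\{0\}$. It is *symmetric* if this holds for some $w$.

A system with three colours is *constant* if its off-diagonal entries are all equal. It is *paired* if its colours can be named $c,d,e$ so that:

- **(P1)** $D_{de}<D_{cd}=D_{ce}$;
- **(P2)** $m(d)+m(e)=D_{cd}$ for every type $m$;
- **(P3)** some type contains $c$ and $d$ but not $e$.

It is *skew* if its colours can be named so that $D_{de}=0<p=D_{cd}<q=D_{ce}$ and $T=\{(p/2,p,0),\,(q/2,0,q)\}$. Coordinates are always listed in the order $c,d,e$.

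**Lemma 8.** *In a symmetric system, each colour is non-adjacent to at most one other colour. A symmetric system with three colours is constant, paired or skew.*

*Proof.* Let $\hat T$ be the set preserved by $m\mapsto w-m$. Then $0\le m\le w$ on $\hat T$, and all entries of $w$ are positive. Put $\delta_c=D_c-w$. For $m\in\hat T$:

- if $m(c)>0$, then $m-\delta_c=w-r_cm$ lies in $\hat T$;
- if $m(c)<w(c)$, then $m+\delta_c=r_c(w-m)$ is a type containing $c$.

Call $c$ *moving* if $\delta_c\ne0$. By (S3), at most one colour is not moving. Let $F_c^0$ and $F_c^1$ be the sets of points of $\hat T$ with $c$-coordinate $0$ and $w(c)$, respectively. For moving $c$, repeated subtraction of $\delta_c$ must reach $F_c^0$, and repeated addition must reach $F_c^1$. Hence $\alpha_c=w(c)/\delta_c(c)$ is a positive integer, $F_c^1=F_c^0+\alpha_c\delta_c$, and $\hat T$ is the union of the strings

$$m,\ m+\delta_c,\ \dots,\ m+\alpha_c\delta_c\qquad(m\in F_c^0).$$

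Let $c\ne d$ be moving, with $\delta_c(d)\ne0$. The $d$-coordinate is strictly monotone along these strings, so it can equal $0$ or $w(d)$ only at their ends. Thus $F_d^0\subseteq F_c^i$ and $F_d^1\subseteq F_c^{1-i}$ for some $i\in\{0,1\}$. This forces $\delta_d(c)\ne0$. The same argument with $c,d$ exchanged shows, by cardinality, that both inclusions are equalities.

A finite non-empty set has at most one translation onto a given set, so $\alpha_c\delta_c=\pm\alpha_d\delta_d$. Now $\delta_d(c)=\pm w(c)/\alpha_d$ is a difference of $c$-coordinates in $\hat T$, and hence an integer multiple of $w(c)/\alpha_c$. So $\alpha_d$ divides $\alpha_c$, and by symmetry they are equal. By (S3), $\delta_c=-\delta_d$. Therefore $i=1$, and following the strings gives

$$m(c)/w(c)+m(d)/w(d)=1\qquad(m\in\hat T).\tag{3}$$

Call such colours $c,d$ *partners*. By (S3), a colour has at most one partner. We have shown that

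$$D_{cd}=w(d)>0\quad\text{if $d$ is moving and $c$ is neither $d$ nor its partner.}\tag{4}$$

So only partners can be non-adjacent, which proves the first claim.

Now let there be three colours. If there are no partners, applying (4) to two moving colours shows that the system is constant. Otherwise let $d,e$ be partners, with $p=w(d)\le q=w(e)$ and $\alpha=\alpha_d=\alpha_e$. Then $D_{cd}=p$, $D_{ce}=q$, and

$$q(1-1/\alpha)=D_{de}=D_{ed}=p(1-1/\alpha).$$

If $p=q$, then (P1) holds and (3) is (P2). A point of $F_d^1$ contains $d$ but not $e$. If it lacks $c$, add $\delta_c$, which leaves the coordinates $d,e$ unchanged. This gives (P3).

If $p<q$, then $D_{de}=0$. Also $c$ is not moving, since otherwise (4) gives $p=w(c)=q$. Thus $2D_c=D_d+D_e$, and (F2) gives $2m(c)=m(d)+m(e)$ for all types. Together with (3), this shows that the system is skew. □

**Lemma 9.** *Suppose a connected system has at least two orbits, and its restriction to $C'\subseteq C$ has exactly one. Then the restriction is $D_f|_{C'}$-symmetric for some $f\notin C'$.*

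*Proof.* Let $T'$ be the set of restricted types. Suppose that for every $f\notin C'$, some $a\in T'$ has no extension in $T$ containing $f$. The property that all extensions of $a$ have the same $f$-coordinate passes from $a$ to $r_ca$ for $c\in C'$. It therefore holds throughout $T'$, for every $f$, and each restricted type has a unique extension. But by (F3), every orbit contains an extension of some member of $T'$, and hence of every member. So there is only one orbit, a contradiction.

Thus there is an $f\notin C'$ such that every $a\in T'$ has an extension containing $f$. With $w=D_f|_{C'}$, (S1) gives $w-T'\subseteq T'\cup\{0\}$. So $m\mapsto w-m$ preserves $T'$ if $w\notin T'$, and preserves $T'\cup\{0\}$ otherwise. □

**Lemma 10.** *A connected system with three colours and at least two orbits that is neither constant nor symmetric is paired.*

*Proof.* We first show that $D$ is invertible. A non-zero null vector is orthogonal to all types by (F2), so it has entries of both signs. After naming the colours, $m(c)=\lambda m(d)+\lambda'm(e)$ for all types, with $\lambda>0$ and $\lambda'\ge0$. If $\lambda'=0$, then $r_dr_c$ can be repeated forever, contrary to (F4). If $\lambda'>0$, then every type contains $c$ and the system is $D_c$-symmetric, which is excluded.

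**Case 1: two colours are non-adjacent.** Say $D_{de}=0$. Put $p=D_{cd}>0$, $q=D_{ce}>0$ and $s=D_{cc}$. If $m$ contains $c$, then $m$ and $r_cm$ together contain $d$ and $e$, and neither contains both. So $m$ has the form $A_j=(j,p,0)$ or $B_j=(j,0,q)$.

If $D_{dd}\ne2p$, then $r_dA_j$ cannot contain $c$, so $j=p$. By (F3), every orbit would then contain $A_p$. Hence $D_{dd}=2p$, and likewise $D_{ee}=2q$. A type without $c$ is the image under $r_d$ or $r_e$ of a type with $c$. So all types have the form $A_j$ or $B_j$ with $j\ge0$.

Put $\tau=2s-p-q$. It is non-zero because $\det D=2pq\tau$. Consider the walk

$$A_j\xrightarrow{r_c}B_{s-j}\xrightarrow{r_e}B_{q-s+j}\xrightarrow{r_c}A_{2s-q-j}\xrightarrow{r_d}A_{j-\tau}\xrightarrow{r_c}\cdots$$

By (F4) it stops, and it can stop only at $A_0$ or $B_0$. Every orbit therefore contains one of these two, so both are types and they lie in different orbits. The walk from $A_p=r_dA_0$ must then stop at $A_0$, which gives $p\in\tau\mathbb Z$. Likewise $q\in\tau\mathbb Z$. Applying (F1) to $A_p$ and $B_q$ gives $p,q<s$, that is, $|p-q|<\tau$. Hence $p=q$, and the system is paired.

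**Case 2: all colours are adjacent.** Name them so that $D_{de}$ differs from both $D_{cd}$ and $D_{ce}$. Expand each type in the basis $D_c,D_d,D_e$. Let $\sigma$ be the sum of its three coefficients and $\beta$ its coefficient of $D_e$. The maps $r_c$ and $r_d$ send $(\sigma,\beta)$ to $(1-\sigma,-\beta)$, and $r_e$ sends it to $(1-\sigma,1-\beta)$.

Fix an orbit. Choose a type in it with maximal $\beta$, and let $(\sigma_0,\beta_0)$ be its values. Let $U$, $V$, $W$ be the sets of types in the orbit with values

$$(\sigma_0,\beta_0),\qquad(1-\sigma_0,-\beta_0),\qquad(1-\sigma_0,1-\beta_0),$$

respectively. Within each set, types differ by multiples of $D_c-D_d$, whose $e$-coordinate is non-zero. So each set has at most one member without $e$. By maximality of $\beta_0$, no member of $V$ contains $e$. This leaves two possibilities.

*(i) $V=\{x\}$.* The type $x$ contains $c$ or $d$, say $c$. Then $r_cx$ lacks $d$, since otherwise $r_dr_cx$ would be a second member of $V$. So $x(d)=D_{cd}>0$, and the same argument applies with $c,d$ exchanged. Thus

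$$x=(D_{cd},D_{cd},0).$$

A member of $U$ containing $c$ or $d$ equals $r_cx$ or $r_dx$. These two types have the forms $(+,0,D_{ce})$ and $(0,+,D_{de})$, where $+$ denotes a positive entry. The line through them has no point of the form $(0,0,*)$, so $U=\{r_cx,r_dx\}$. The members of $W$ containing $e$ are therefore exactly $x_1=r_er_cx$ and $r_er_dx=x_1+D_c-D_d$.

*(ii) $V=\emptyset$.* The members of $U$ contain only $e$, so $|U|=1$ by (F2). Thus $W$ has exactly one member containing $e$, of the form $y=(D_{ce},D_{de},*)$, and $|W|\le2$. The $d$-coordinate $D_{cd}-D_{de}$ of $r_cy$ is non-zero, hence positive. So $y_1=r_dr_cy$ is the other member of $W$, and it lacks $e$. Therefore

$$y=(D_{ce},\,D_{de},\,D_{ce}-D_{de}).$$

Moreover, $r_dy$ lacks $c$, since otherwise $r_cr_dy$ would be a third member of $W$. Hence $D_{cd}=D_{ce}>D_{de}$.

The vectors $x$ and $y$ depend only on $D$. So there are exactly two orbits, one satisfying (i) and the other (ii). This proves (P1), and $x$ witnesses (P3). Rescale so that $D_{cd}=D_{ce}=1$, and put $\rho=D_{de}<1$. Then $x=(1,1,0)$ and $y=(1,\rho,1-\rho)$. It remains to show that

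$$D_{dd}=D_{ee}=2-\rho.\tag{5}$$

Given (5), all three reflections preserve the equation $m(d)+m(e)=1$. It holds at $x$ and $y$, so (P2) follows.

*Suppose $D_{cc}\ne2$.* Then $y_1=(2-D_{cc},\,D_{dd}+\rho-1,\,0)$ contains $c$. The type $r_cy_1$ lacks $d$, since otherwise $r_dr_cy_1$ would be a third member of $W$ in (ii). So $D_{dd}=2-\rho$.

Similarly, $x_1=(2-D_{cc},\,\rho,\,D_{ee}-1)$ contains $c$, and $r_cx_1$ contains $d$ because $\rho<1$. The type $r_dr_cx_1=x_1+D_d-D_c$ lies in the set $W$ of (i), and it differs from both members that contain $e$. So its $e$-coordinate $D_{ee}-2+\rho$ vanishes.

*Suppose $D_{cc}=2$.* Then $a=r_cx=(1,0,1)$ and $b=r_cy=(1,1-\rho,\rho)$ lie in different orbits, and $D_{ee}>1$ by (F1). Let $m$ be a type with $m(c)=1$ to which $r_er_d$ cannot be applied. We claim that $m\in\{a,b\}$.

- If $m(d)=0$, then $r_cm$ has $d$-coordinate $1>\rho$. It therefore lacks $e$ by (F1), and $m=a$.
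- Otherwise $r_dm$ lacks $e$, so $m(e)=\rho$. Then $r_cm$ contains $e$, and $r_er_cm=(0,\,m(d)-1+\rho,\,D_{ee}-1+\rho)$ has $e$-coordinate above $\rho$. It therefore lacks $d$ by (F1), and $m=b$.

The map $r_er_d$ adds $(0,\,\rho-D_{dd},\,D_{ee}-\rho)$. By the claim and (F4), repeating it takes $x$ to $a$ in some number $n\ge1$ of steps, and takes $y$ to $b$ in some number $n'\ge0$ of steps. Hence $D_{dd}=D_{ee}=\rho+1/n$ and $n'=(2\rho-1)n$. So $2(1-\rho)n=n-n'$ is a positive integer. It is less than $2$ because $D_{ee}>1$. Thus $1/n=2(1-\rho)$, which gives (5). □

**Lemma 11.** *In a connected system with at least two orbits, the restriction to any connected triple of colours is constant or paired.*

*Proof.* A symmetric restriction is constant, paired or skew by Lemma 8. A non-symmetric one has at least two orbits by Lemma 9, so it is constant or paired by Lemma 10. In particular, in every non-constant connected triple, the smallest of the three off-diagonal values is attained only once.

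Suppose that the restriction to $C'=\{c,d,e\}$ is skew. Its two types are exchanged by $r_c$, so Lemma 9 provides $f\notin C'$ for which it is $D_f|_{C'}$-symmetric. Two linearly independent vectors together with $0$ do not form a centrally symmetric set. So $D_f|_{C'}$ is the sum $((p+q)/2,\,p,\,q)$ of the two types. The triple $\{c,d,f\}$ then has $D_{cd}=D_{fd}=p<D_{fc}$, contradicting the previous paragraph. □

**Lemma 12.** *Consider a connected system with at least two colours and at least two orbits, and let $g$ be the largest off-diagonal entry of $D$. The pairs $\{d,e\}$ of distinct colours with $D_{de}<g$ form a matching. For each such pair, every type satisfies $m(d)+m(e)=g$.*

*Proof.* Let $\Gamma$ be the graph on $C$ that joins distinct $c,d$ when $D_{cd}=g$. Lemma 11 has two consequences.

1. If $ab$ is an edge of $\Gamma$ and a third colour $c$ is joined in $\Gamma$ to neither $a$ nor $b$, then $D_{ca}=D_{cb}=0$.
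2. If $d,c,e$ is an induced path in $\Gamma$, then $m(d)+m(e)=g$ for every type containing $c$, $d$ or $e$. Also, some type contains $c$ and $d$ but not $e$.

By statement 1, a component of $\Gamma$ that has an edge is not adjacent, in the system, to any colour outside it. So $\Gamma$ is connected.

We also note an obstruction. Suppose that in a connected set $C'$, some colour is non-adjacent to two others. By Lemmas 8 and 9, the restriction to $C'$ has at least two orbits. By (F3), *the types containing a given adjacent pair of colours in $C'$ cannot all have the same restriction to $C'$.*

Suppose that $a,b,c,d$ is an induced path in $\Gamma$. Statement 1 gives $D_{ac}=D_{ad}=D_{bd}=0$. A type containing $b$ and $c$ then lacks $a$ and $d$, and statement 2 gives $m(b)=m(c)=g$. This contradicts the obstruction. So $\Gamma$ has no induced path on four nodes.

We now use Seinsche's theorem [13]: a connected graph with at least two nodes and no induced path on four nodes has a disconnected complement. Suppose that $e$ is not joined in $\Gamma$ to two other colours $d,d'$. These three colours lie in one component of the complement of $\Gamma$. Choose $c$ in another component, so that $c$ is joined to all three.

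By statement 2, every type containing $c$ has $m(d)=g-m(e)=m(d')$, and one of these types lacks $e$. Thus $D_{dd'}=g$ by (F1), and statement 1 gives $D_{de}=D_{d'e}=0$. Now let $m$ contain $c$ and $d$. Then $m(e)=0$ and $m(d)=m(d')=g$. The type $r_dm$ contains $d$ but not $d'$, so it lacks $c$. Hence $m(c)=g$. This contradicts the obstruction for $\{c,d,d',e\}$.

The non-edges of $\Gamma$ therefore form a matching. If $\{d,e\}$ is one of them, there is at least one further colour, and every further colour $c$ gives an induced path $d,c,e$. Statement 2 then covers all types. □

**The System of a Balanced Function.** Let $X$ be a graph with connected colour graph, and let $\nu\ne0$ be balanced, with support $S$. By (2), if $z\in S$ contains $c$, then $R_c-z\in S$, and $\nu$ has the same sign at both. If moreover $R_c(d)>0$, then $z$ or $R_c-z$ contains $d$. So every colour occurs in $S$, and

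$$n_c=\tfrac12\sum_{z\in S}|\nu(z)|\,z(c)>0.$$

Pairing $z$ with $R_c-z$ and using (2) gives

$$\sum_{z\in S}|\nu(z)|\,z(c)z(d)=n_cR_c(d).$$

Put $m(d)=z(d)/n_d$ for $z\in S$, and $D_{cd}=R_c(d)/n_d$. Then (S1) holds, (S2) holds with $\mu=|\nu|$, and (S3) follows from Lemma 1(d). We obtain a connected system whose adjacency relation is the colour graph of $X$, and $\nu$ has constant sign on each orbit. In particular, *if $\nu$ takes both signs, the system has at least two orbits.*

*Proof of Theorem 2.* Put $X=G\sqcup H$ and $\nu=\nu_G-\nu_H$. Each colour occurs equally often in $G$ and $H$. So $X$ has the same colour graph as $G$, this colour graph is connected, and $\sum_z\nu(z)z(c)=0$ for all $c$. Neither graph has isolated nodes, so Lemma 1(b) and $G\not\equiv_{\mathtt{wl}}H$ give $\nu\ne0$. Hence $\nu$ takes both signs. The first claim is trivial if there is one colour, and follows from Lemma 12 otherwise.

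An edge $uv$ has $\deg u+\deg v-2$ neighbours in $L(G)$. Among them occur all colours, except possibly its own and one more. So $|C|\le\deg u+\deg v\le2\Delta$. There are then at most $\binom{3\Delta}{\Delta}$ vectors $z\in\mathbb N^C$ with $|z|\le\Delta$. By Lemma 1(b), the partition by type refines the stable `wl` colouring. □

## B Proof of Theorem 3

We show that a balanced function is determined by its degree histogram (Lemma 13). Theorem 3 and Corollary 4 then follow.

**Lemma 13.** *Let $X$ have a connected colour graph, and let $\nu$ be balanced. If $\sum_{|z|=k}\nu(z)=0$ for every $k$, then $\nu=0$.*

*Proof.* Suppose that $\nu\ne0$, and form its system as in Appendix A. Call a type $z\in S$ *lowest* if its degree $|z|$ is minimal in $S$. The values of $\nu$ on the lowest types sum to zero, so

$$\text{there are lowest types in two different orbits.}\tag{6}$$

With a single colour, the degree determines the type, so (6) is impossible. Otherwise Lemma 12 applies, and we distinguish whether its matching is empty.

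**Case 1: the matching is non-empty.** We use the rescaled types $m$, whose degree is $\sum_cn_cm(c)$. Put $\delta_c=D_c-(g,\dots,g)$. For an unmatched colour $c$, the vector $\delta_c$ is a multiple of $\mathbf 1_c$.

Let $\{d,e\}$ be a matched pair. Adding the equations $m(d)+m(e)=g$ for a type and its reflection gives $D_{dd}+D_{de}=D_{ee}+D_{de}=2g$. Hence

$$\delta_d=-\delta_e=h(\mathbf 1_d-\mathbf 1_e),\qquad h=g-D_{de}>0.$$

Thus $R_d-R_e=2h(n_d\mathbf 1_d-n_e\mathbf 1_e)$, and Lemma 1(d) gives $n_d\ne n_e$.

Fix one matched pair $\{d,e\}$, with $n_d>n_e$. If $\delta_c=0$ for some $c$, then $2D_c=D_d+D_e$, so $m(c)=g/2$ for every type by (F2). Let $Z$ consist of the unmatched colours with $\delta_c\ne0$, together with the member of each matched pair that has the larger $n_c$. Let $m_*$ be the vector that equals $0$ on $Z$, equals $g$ on the other matched colours, and equals $g/2$ on a colour with $\delta_c=0$. Every type other than $m_*$ has strictly larger degree than $m_*$.

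We claim that every orbit contains $m_*$ or $m_*+\delta_d$. Suppose $m$ contains some $c\in Z\setminus\{d\}$. The type $r_cm$ contains $d$ or $e$, and applying the corresponding reflection gives $m-\delta_c\pm\delta_d$. This changes the $c$-coordinate by the non-zero amount $-\delta_c(c)$, and it changes no other coordinate in $Z\setminus\{d\}$. By finiteness, repeating such steps yields a type that vanishes on $Z\setminus\{d\}$.

Now apply $r_er_d$, which subtracts $2\delta_d$, for as long as possible. The process stops at a type with $m(d)=0$ or $m(e)=D_{de}$, that is, at $m_*$ or $m_*+\delta_d$. This proves the claim.

Since there are at least two orbits, $m_*$ is a type. It is then the only lowest type, contradicting (6).

**Case 2: the matching is empty.** We use the unscaled types $z\in S$ and write $r_cz=R_c-z$. With $w_c=gn_c>0$, we have $R_c=w+a_c\mathbf 1_c$ for some real numbers $a_c$. These are distinct by Lemma 1(d). Number the colours $1,\dots,N$ so that $a_1<\dots<a_N$. By (F1),

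$$\text{a type with $z(c)>w_c$ contains no colour other than $c$.}\tag{7}$$

Let $z$ be a lowest type, and let $c$ be the largest colour it contains. If $r_cz$ contained some $d<c$, then $r_dr_cz$ would have the smaller degree $|z|+a_d-a_c$. Hence

$$z=(w_1,\dots,w_{c-1},\,j,\,0,\dots,0),\qquad 0<j<w_c+a_c.$$

By (6), there are lowest types $z,z'$ in different orbits. Let their parameters be $(c,j)$ and $(c',j')$. They have equal degree, so $c\ne c'$. Say $c<c'$. Then $j=w_c+\dots+w_{c'-1}+j'>w_c$, and (7) forces $c=1$. From $j<w_1+a_1$ we obtain

$$w_2+\dots+w_{c'-1}+j'<a_1.\tag{8}$$

*Suppose $N\ge3$.* By (8) we have $j'<a_{c'}$. So the type

$$r_{c'}z'=(0,\dots,0,\ w_{c'}+a_{c'}-j',\ w_{c'+1},\dots,w_N)$$

has $c'$-coordinate above $w_{c'}$, and (7) forces $c'=N$. Now (8) gives $w_2<a_1<a_2$. Applying (7) to $r_2z'=a_2\mathbf 1_2+(w_N-j')\mathbf 1_N$ gives $j'=w_N$, so $z'=w$.

Then $r_1z'=a_1\mathbf 1_1$ lies in $S$, and $a_1\ge|z|=j$ by minimality. On the other hand, $r_1z=(w_1+a_1-j,\,w_2,\dots,w_N)$ contains colour 2, so $a_1\le j$ by (7). Thus $z=j\mathbf 1_1=r_1z'$, although $z$ and $z'$ lie in different orbits. This is a contradiction.

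*Suppose $N=2$.* For $k\in\mathbb Z$ and $i\in\{1,2\}$, put $f_i(k)=\sum_{|y|=k}\nu(y)\,y(i)$. The hypothesis gives $f_1+f_2=0$, and (2) gives $f_i(k)=f_i(|R_i|-k)$. So $f_2$ is invariant under both of these reflections of $\mathbb Z$, and it has period $|R_2|-|R_1|=a_2-a_1\ne0$. It has finite support, so it vanishes. But $z'$ is the only lowest type containing colour 2, so $f_2(|z'|)=\nu(z')j'\ne0$. This is again a contradiction. □

**Theorem 3 (restated).** *Let $G$ be connected and let $H$ be any graph. Then $G\equiv_{\mathtt{wl}}H$ if and only if $G\equiv_{\mathtt{lwl}}H$ and the two graphs have the same degree sequence.*

*Proof.* The forward direction follows from (1) and the first round of `wl`.

For the converse, the case $G=K_1$ is trivial. Otherwise put $X=G\sqcup H$. Every colour occurs in $G$, so the colour graph of $X$ is connected. The function $\nu_G-\nu_H$ is balanced by Lemma 1(c). Equality of the degree sequences is the hypothesis of Lemma 13, and it also shows that $H$ has no isolated nodes. So $G$ and $H$ have equally many nodes of every type. The partition by type is equitable by Lemma 1(b), and hence $G\equiv_{\mathtt{wl}}H$. □

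*Proof of Corollary 4.* Let $G_1,\dots,G_k$, with $k\ge2$, be connected graphs of maximum degree at most $\Delta$ that are `lwl`-equivalent and pairwise not `wl`-equivalent. Let $X$ be their disjoint union. The types of each $G_i$ form a single class under the maps $z\mapsto R_c-z$, so the supports of the functions $\nu_{G_i}$ are pairwise equal or disjoint.

If two supports were equal, (2) would make the two functions proportional. They would then be equal, since the graphs have equally many edges, and Lemma 1(b) would make the graphs `wl`-equivalent. So the supports are disjoint, and the $\nu_{G_i}$ are linearly independent. By Lemma 13, their degree histograms are linearly independent in $\mathbb R^\Delta$. Hence $k\le\Delta$.

For the lower bound, take for each $a$ with $2\le a\le\lfloor\Delta/2\rfloor+1$ a biregular bipartite graph with degrees $a$ and $\Delta+2-a$. Give all these graphs the same number of edges, chosen large and divisible by all the degrees. The edge exchange in the proof of Proposition 6(b) makes them connected. Their line graphs are $\Delta$-regular and have the same order, while their degree sequences differ. □
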